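\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\oo}{\mathrel{\circ\!\!-\!\!\circ}}
\newcommand{\oa}{\mathrel{\circ\!\!\to}}
\newcommand{\sa}{\mathrel{\bullet\!\!\to}}
\newcommand{\as}{\mathrel{\leftarrow\!\!\bullet}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\rel}{\rightsquigarrow}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{Orientation Rules for Expert Knowledge\\ Need Nearly Exhaustive Case Analysis}
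\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far orientation rules can go in adding expert knowledge to a Markov equivalence class of maximal ancestral graphs. \citet{vp} gave rules that are complete in special settings and a search procedure for the others, and \citet{wz} showed that the general problem is NP-hard. We prove unconditional bounds for rules and search together. First, we show that an equivalence class is described by constraints on triangles and on pairs of edge marks. Second, we construct $n$-node classes and consistent knowledge for which an implied mark cannot be derived by any sound rules with up to $n^{2-o(1)}$ premises, unless the derivation splits into $2^{n^{2-o(1)}}$ cases. Third, we show that the $o(1)$ in the number of cases cannot be removed: rules with two premises and $2^{o(n^2)}$ cases always suffice. Both bounds are governed by the Ruzsa--Szemer\'edi function of extremal graph theory. The construction also encodes any $m$-clause instance of 3-SAT on only $m^{1/2+o(1)}$ nodes.
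\end{abstract}

\section{Introduction}

We consider the cost of deriving the consequences of expert knowledge when latent confounding is allowed. Conditional independences determine a maximal ancestral graph (MAG) only up to Markov equivalence \citep{rs02}. The edge marks common to the class form its essential ancestral graph \citep{zhang}. When an expert supplies some of the missing marks, others may follow, and the task is to find them all.

For instance, take the essential ancestral graph with edges $B\oo A\oo D$, $A\oa C$, $B\oa C$ and $D\oa C$, and suppose an expert knows that $D\to C$ and $B\bi C$. Then $\langle A,B\rangle$ has an arrowhead at $B$. One way to see this is to apply a dedicated rule, R12 of \citet{vp}. Another is to split into two cases according to the mark at $B$. If $B\to A$, then $A\to D$, since no new unshielded collider may appear. Ancestrality then gives $A\to C$ and $B\to C$, a contradiction. Stronger rules can thus replace case analysis. We study how much of it they can replace.

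Without latent variables they replace all of it: the rules of \citet{meek} are complete and have at most two premises each. With latent variables, complete rules exist for tiered and local knowledge \citep{andrews,w22}, and further sound rules were found by \citet{vp} and \citet{w24,w25}. \citet[Theorem 30]{vp} prove their rules complete once every $\oa$ edge of the essential ancestral graph has been resolved. Their \texttt{verifyCompleteness} algorithm therefore asks whether the remaining $\oa$ edges can be resolved in a suitable way. On $n$ nodes there may be $2^{\Theta(n^2)}$ ways to try.

The closest work is by \citet{wz}. They prove that finding all implied marks is NP-hard, even for one known arrowhead, so complete polynomial-time rules do not exist unless $\mathrm P=\mathrm{NP}$. They also give an exact search with up to $2^k$ branches, where $k$ counts the circles at nodes that carry knowledge. Here $k$ can be of order $n^2$, while their reduction places only $O(n)$ constraints on $n$ nodes. This leaves room for much smaller searches, such as one over the $n!$ node orderings.

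We close this gap up to a factor $n^{o(1)}$ in the exponent, with no complexity assumption (Theorem~\ref{thm:main}). We allow \emph{every} sound rule with at most $w$ premises, however expensive it is to evaluate. For all $w$ from $2$ up to $n^{2-o(1)}$, the number of cases needed is $2^{n^{2-o(1)}}$ in the worst case, and yet it is always $2^{o(n^2)}$.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:local} gives a local description of Markov equivalence. Section~\ref{sec:model} defines case analysis and states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} develop its two bounds, and Section~\ref{sec:disc} discusses what remains open. Full proofs are in the supplement.

\section{Preliminaries}\label{sec:pre}

We use the graphical terminology of \citet{vp} and the numbering of their revised version. The existing results we need are stated in Supplement~\ref{sup:old}. Logarithms are to base two.

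\textbf{Ancestral graphs.} We assume no selection bias, so mixed graphs have edges $\to$ and $\bi$. The symbol $\bullet$ stands for any mark. A mixed graph is \emph{ancestral} if it has no directed path from $U$ to $V$ together with an edge $V\sa U$. It is a MAG if, moreover, any two non-adjacent nodes can be m-separated. We write $[\G]$ for the class with essential ancestral graph $\G$.

\textbf{Paths.} A \emph{collider path} has at least two edges, and all its interior nodes are colliders. Subsequences of a path keep its endpoints. A collider path is \emph{minimal} if its endpoints are non-adjacent and no proper subsequence is a collider path. A path $\langle A,Q_1,\dots,Q_k,B\rangle$, $k\ge2$, \emph{discriminates} $Q_k$ if $A$ and $B$ are non-adjacent and $Q_1,\dots,Q_{k-1}$ are colliders on it and parents of $B$.

\textbf{Marks and knowledge.} A \emph{mark} $\mu$ specifies a tail or an arrowhead at one end of one edge, and $\bar\mu$ is the opposite mark there. Orientation knowledge is a set $\K$ of marks. We write $[\G]_\K$ for the members of $[\G]$ that have all of them. The set $\K$ is \emph{consistent} if $[\G]_\K\neq\emptyset$, and it \emph{entails} $\mu$ if every member of $[\G]_\K$ has $\mu$. For consistent $\K$, the entailed marks form the \emph{restricted essential ancestral graph}.

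\textbf{Ruzsa--Szemer\'edi graphs.} An \emph{RS graph of order $n$} is a tripartite graph with parts of size $n$ in which every edge lies in exactly one triangle. Let $\rs(n)$ be the largest number of triangles in such a graph, and let $q(n)=n^2/\rs(n)$. By \citet{rsz} and the construction of \citet{behrend},
\begin{equation}\label{eq:rs}
q(n)\to\infty\qquad\text{and}\qquad q(n)\le 2^{O(\sqrt{\log n})}.
\end{equation}
Graphs attaining the second bound can be built in polynomial time.

\section{A Local Description of the Markov Equivalence Class}\label{sec:local}

Markov equivalence is usually characterized through paths of unbounded length. Once $\G$ is given, only the two ends of such a path matter.

\begin{definition}[Forbidden pair]\label{def:crit}
A path $p=\langle A,Q_1,\dots,Q_k,B\rangle$, $k\ge1$, in an essential ancestral graph $\G$ is \emph{critical} if
\begin{enumerate}
\item $A$ and $B$ are non-adjacent,
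\item no subsequence of $p$, including $p$, is a collider path in $\G$, and
\item when $k\ge2$, each $Q_i$ is a collider on $p$ in $\G$, except possibly $Q_1$ if $A$ is adjacent to $Q_2$, and $Q_k$ if $B$ is adjacent to $Q_{k-1}$.
\end{enumerate}
The arrowheads $A\sa Q_1$ and $Q_k\as B$ then form a \emph{forbidden pair}.
\end{definition}

\begin{theorem}\label{thm:local}
Let $\M$ be a mixed graph with the skeleton and the invariant marks of an essential ancestral graph $\G$. Then $\M\in[\G]$ if and only if $\M$ contains no forbidden pair and no triangle $U\to V\to W\sa U$.
\end{theorem}

Hence at most three marks are needed to show that a fully oriented graph lies outside $[\G]$. We will see that partially oriented graphs behave very differently.

\section{Orientation Rules and Case Analysis}\label{sec:model}

To cover rules that have not been discovered yet, we restrict only the number of marks on which a conclusion depends.

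\begin{definition}[Closure]
Fix $\G$ and $w\ge2$. The \emph{$w$-closure} $\cl_w(S)$ of a set $S$ of marks is the smallest superset of $S$ that contains every mark entailed by at most $w$ of its members. Those members are the \emph{premises} of the inference.
\end{definition}

The skeleton and invariant marks of $\G$ are free, as is computation. A closure that contains two opposite marks contains all marks. Each application of R1--R4 and R8--R13 of \citet{vp} has $O(n)$ premises, namely the tails and arrowheads named in its antecedent. Indeed, erasing the other added marks preserves circles and possibly directed paths, so it preserves the antecedent. Likewise, every consequence of the marks at $j$ nodes needs fewer than $jn$ premises.

\begin{definition}[Case analysis]
A \emph{case analysis} is a finite binary tree in which each internal vertex splits on two opposite marks. A \emph{case} is the set $S$ of marks along a branch from the root to a leaf. The tree \emph{$w$-derives} $\mu$ from $\K$ if $\mu\in\cl_w(\K\cup S)$ for every case $S$.

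Let $T_w(n)$ be the least number such that, for every $n$-node essential ancestral graph and every consistent $\K$, each mark entailed by $\K$ is $w$-derived by a tree with at most $T_w(n)$ leaves.
\end{definition}

Thus $T_w(n)=1$ says that rules with $w$ premises are complete. Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for all large $n$ and all integers $w$ with $2\le w\le c\,n^2/(q(n)\log^3n)$,
\[
\frac{c\,n^2}{q(n)\log^3 n}\ \le\ \log T_w(n)\ \le\ C\,n^2\sqrt{\frac{\log q(n)}{q(n)}} .
\]
In particular, $\log T_w(n)=n^{2-o(1)}$ and $\log T_w(n)=o(n^2)$. The lower bound holds for essential ancestral graphs with no $\oo$ edges.
\end{theorem}

Any sound and complete list of rules must therefore sometimes use $n^{2-o(1)}$ marks in a single step, out of the fewer than $n^2$ marks in the graph. The theorem also limits the existence queries in \texttt{verifyCompleteness}. If they are answered by orienting edges, applying rules with at most $w$ premises and backtracking, one query can require $2^{n^{2-o(1)}}$ branches, in whatever order the edges are tried.

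\section{Encoding Formulas in Essential Ancestral Graphs}\label{sec:lower}

For the lower bound, almost $n^2$ edges must act as separate Boolean variables, so each node must serve many constraints. The difficulty is that the many bidirected edges tend to create new collider paths. We first describe a structure in which they do not.

\subsection{Networks}

\begin{definition}[Network]
A \emph{network} consists of nodes, partitioned into \emph{blocks} and assigned \emph{levels} in $\{0,1,2,3\}$, together with the following.
\begin{enumerate}
\item \emph{Arcs} $(P,Q)$, where $Q$ is in the block of $P$ and one level above it. The \emph{height} of the arc is the level of $P$.
\item \emph{Links}. A link joins two blocks, has a height $h\in\{0,1,2\}$, and carries a matching between their nodes of level $h+1$. Matched nodes are \emph{rivals}. The multigraph of blocks and links has no cycle of length at most six.
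\item \emph{Conflicts}, which are designated pairs of arcs $\{(P,Q),(P',Q')\}$ in which $Q$ and $Q'$ are rivals. The \emph{base} of the conflict is $\{P,P'\}$.
\end{enumerate}
The \emph{size} of the network is its number of nodes plus its number of distinct bases. Write $U\prec V$ if a nonempty path of arcs leads from $U$ to $V$. A relation $\rel$ is \emph{feasible} if it is transitive, is contained in $\prec$, and contains at least one arc of every conflict.
\end{definition}

Many conflicts can share a base, so their number can be quadratic in the size.

\begin{lemma}\label{lem:net}
From a network of size $t$ one can construct, in polynomial time, an essential ancestral graph $\G$ with at most $3t$ nodes and no $\oo$ edges, in which every block is a clique and the following hold.
\begin{enumerate}
\item In every member of $[\G]$, at least one arc $(P,Q)$ of each conflict is oriented as $P\to Q$.
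\item For every feasible $\rel$ there is a member $\M_\rel$ of $[\G]$ in which nodes $U\prec V$ are joined by $U\to V$ if $U\rel V$, and by $U\bi V$ otherwise. The form of each edge of $\M_\rel$ is constant or depends only on whether one fixed pair belongs to $\rel$.
\end{enumerate}
\end{lemma}

\begin{example}
Take two blocks with one arc each, $(P,Q)$ and $(P',Q')$, and let these arcs conflict. The construction adds a node $Z$ with $P\to Z\leftarrow P'$ and makes $P,P',Z$ parents of the non-adjacent nodes $Q$ and $Q'$. Further source nodes make the two edges into $Z$ invariant. Now $P\bi Q$ forces $Z\bi Q$, and $P'\bi Q'$ forces $Z\bi Q'$. Either change is possible alone, but together they create an unshielded collider. The gadgets of \citet{wz} also push arrowheads onto fixed children. The point of Lemma~\ref{lem:net} is that one node $Z$ can serve all conflicts with a given base.
\end{example}

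\subsection{From Formulas to Networks}

\begin{theorem}\label{thm:sim}
Fix $\Delta$. Let $\varphi$ be a 3-CNF formula with $m$ clauses and $r$ variables, each occurring at most $\Delta$ times. Suppose we are given an RS graph of order $N\ge2$ with at least $m+r$ triangles. In polynomial time one can construct an essential ancestral graph $\G$ with $O(N\log N)$ nodes and no $\oo$ edges, a set $\K_0$ of arrowheads, and marks $\mu_1,\dots,\mu_r$ such that the following hold.
\begin{enumerate}
\item In every member of $[\G]_{\K_0}$, the truth values of $\mu_1,\dots,\mu_r$ satisfy $\varphi$.
\item Every satisfying assignment $\alpha$ arises in this way from some $\M_\alpha\in[\G]_{\K_0}$. The form of each edge of $\M_\alpha$ is a function of at most two fixed coordinates of $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Duplicating one part of the RS graph turns its triangles into arc-disjoint paths of length three, one per clause. The knowledge says that the start of each path does not cause its end, so one of the three edges is bidirected. That edge selects a literal. Chains of conflicts prevent complementary literals from both being selected. We route these chains through a Bene\v s network, which keeps the number of bases small. Routing is a familiar way to impose structure on a formula \citep[e.g.,][]{ps}.
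\end{proof}

The lower bound in Theorem~\ref{thm:main} follows by encoding parity constraints on an expander, the classical hard examples for resolution \citep{urq,bsw}. Our adversary argument adapts those of \citet{pi} and \citet{ad}. It applies to splits on arbitrary marks because of the last sentence of Theorem~\ref{thm:sim}. The encoding also bears on algorithms of any kind.

\begin{corollary}\label{cor:sat}
Satisfiability of a 3-CNF formula with $m$ clauses reduces in polynomial time to consistency of orientation knowledge on $\sqrt m\,2^{O(\sqrt{\log m})}$ nodes. If, for some $\varepsilon\in(0,1)$, restricted essential ancestral graphs can be computed from consistent knowledge in time $2^{O(n^{2-\varepsilon})}$, then 3-SAT can be solved in time $2^{O(m^{1-\varepsilon/3})}$.
\end{corollary}

Such a 3-SAT algorithm would violate the exponential time hypothesis \citep{ipz} by a polynomial factor in the exponent. We state the corollary as a reduction because a recent preprint (arXiv:2612.34699) announces a refutation of the counting form of that hypothesis. None of our results relies on the hypothesis or on that preprint.

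\section{Improving on Exhaustive Search}\label{sec:upper}

By Theorem~\ref{thm:local}, the only constraints on three marks lie on triangles. Once one mark of each such constraint is decided, an instance of 2-SAT remains. The next lemma reaches this point with few cases.

\begin{lemma}\label{lem:branch}
Let $H$ be a tripartite graph with parts of size $n$, and let $L\ge2$ be an integer. There is a binary tree of questions ``is this edge present?'' with
\[
2^{O(n^2\log L/L\;+\;L\rs(n))}
\]
leaves such that, on every branch, each triangle of $H$ has a decided edge. An edge is \emph{decided} if it was asked about, or if it forms a triangle with two edges answered present, in which case it is declared absent. Each branch can be generated in polynomial time.
\end{lemma}

\begin{proof}[Proof sketch]
We ask questions until every undecided edge lies in fewer than $L^2$ undecided triangles, in such a way that few answers are ``present''. This is a simple case of the container method \citep{kw,bms,st} and of sparsification \citep{ipz}. The remaining triangles can be hit by $O(L\rs(n))$ edges, and we ask about all of these.
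\end{proof}

Taking $L$ near $\sqrt{q(n)\log q(n)}$ gives the upper bound in Theorem~\ref{thm:main}, and an algorithm.

\begin{corollary}\label{cor:alg}
Consistency of $\K$ can be decided, and the restricted essential ancestral graph computed, in time $2^{O(n^2\sqrt{\log q(n)/q(n)})}=2^{o(n^2)}$.
\end{corollary}

\section{Discussion}\label{sec:disc}

No list of rules with $O(n^{2-\varepsilon})$ premises extends the completeness results of \citet{vp} to arbitrary knowledge, even when combined with $2^{O(n^{2-\varepsilon})}$ cases. Our examples have no $\oo$ edges. This agrees with their observation that $\oa$ edges drive the running time in simulations.

The factor that can be saved in the exponent $n^2$ lies between $\sqrt{q(n)/\log q(n)}$ and $q(n)\log^3n$, up to constants. We have not determined it more precisely. Our examples are dense, and the results say little about typical sparse graphs. For arbitrary algorithms, including searches that reuse disjunctions learned in other cases, we prove only the reduction in Corollary~\ref{cor:sat}. We also do not know whether rules with $o(n^2)$ premises can be complete without any case analysis.

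\appendix
\bigskip
\begin{center}\Large Supplement\end{center}

\section{Existing Results}\label{sup:old}

\begin{theorem}\label{thm:eq}
For two MAGs with the same skeleton, each of the following is equivalent to Markov equivalence.
\begin{enumerate}
\item They have the same minimal collider paths \citep{zhao}.
\item They have the same unshielded colliders, and whenever a path discriminates a node in both graphs, that node is a collider on it in both or in neither \citep{sr}.
\end{enumerate}
\end{theorem}

By (i), $\G$ and all members of $[\G]$ have the same minimal collider paths.

\begin{lemma}[Lemma A.1 of \citealp{zhang}]\label{lem:zhang}
If an essential ancestral graph contains $A\sa B$ and has a circle at $B$ on an edge $\langle B,C\rangle$, then it contains $A\sa C$.
\end{lemma}

\begin{lemma}[Lemmas 4, 24 and 27 of \citealp{vp}, for mixed graphs]\label{lem:vp}
Let $\M$ be a mixed graph with the skeleton and invariant marks of an essential ancestral graph $\G$.
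\begin{enumerate}
\item If $\M$ is ancestral, each interior node of a minimal collider path $p$ of $\M$ is an unshielded collider on $p$, or is discriminated by a subpath of $p$ or of its reverse.
\item If $\M$ is not ancestral, it contains a triangle $U\to V\to W\sa U$.
\item If $\M$ is ancestral and has the same minimal collider paths as $\G$, it is a MAG.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, the $i$th of which can change only bit $\min(i,2d-i)$. They can be found in time polynomial in $2^d$ \citep{benes}.
\item There is $\eta>0$ such that, for all large even $s$, some 3-regular graph on $s$ vertices has $|\partial S|\ge\eta|S|$ whenever $|S|\le s/2$. Here $\partial S$ is the set of edges leaving the vertex set $S$ \citep{boll}.
\item An unsatisfiable formula whose clauses have two literals has a variable for which both values lead to a contradiction by unit propagation. Satisfiability of such formulas is decidable in polynomial time \citep{apt}.
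\end{enumerate}
\end{lemma}

\section{Supplement to Section \ref{sec:local}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\M\in[\G]$. It has no triangle of the stated form because it is ancestral. Suppose it contains the forbidden pair of a critical path $p$. We find a subsequence of $p$ that is a collider path in $\M$. For $k=1$ this is $p$ itself, so let $k\ge2$. If $Q_1$ is a non-collider on $p$ in $\M$, then $A\sa Q_1\to Q_2$. By Definition~\ref{def:crit}(iii), $A$ is adjacent to $Q_2$, and ancestrality gives $A\sa Q_2$. In this case delete $Q_1$. Treat $Q_k$ symmetrically. If $k=2$, at most one deletion occurs, since $Q_1\to Q_2$ and $Q_2\to Q_1$ exclude each other. The result is a collider path in $\M$. Some subsequence of it is a minimal collider path of $\M$, and hence a collider path in $\G$. This contradicts Definition~\ref{def:crit}(ii).

Conversely, suppose $\M$ has no such triangle and no forbidden pair. It is ancestral by Lemma~\ref{lem:vp}(ii). Suppose some minimal collider path of $\M$ is not a collider path in $\G$, and let $p=\langle Q_0,\dots,Q_{k+1}\rangle$ be a shortest one. We show that $p$ is critical, which is a contradiction because $\M$ then contains its forbidden pair.

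Condition (i) is immediate. A subsequence of $p$ that is a collider path in $\G$ is also one in $\M$, so it would equal $p$. This gives (ii). For (iii), let $k\ge2$ and apply Lemma~\ref{lem:vp}(i) to an interior node $Q_i$.
\begin{itemize}
\item If $Q_i$ is an unshielded collider, its triple is a minimal collider path shorter than $p$. So $Q_i$ is a collider in $\G$.
\item Suppose $Q_i$ is discriminated by a proper subpath, say $\langle Q_l,\dots,Q_i,Q_{i+1}\rangle$. This subpath has a subsequence that is a minimal collider path of $\M$. Being shorter than $p$, that subsequence is a collider path in $\G$. Its last interior node is $Q_i$, since $Q_{l+1},\dots,Q_{i-1}$ are parents of $Q_{i+1}$ in $\M$. Thus $Q_i\as Q_{i+1}$ is in $\G$. If $\G$ had a circle at $Q_i$ on $\langle Q_{i-1},Q_i\rangle$, Lemma~\ref{lem:zhang} would give $Q_{i+1}\sa Q_{i-1}$, although $\M$ contains $Q_{i-1}\to Q_{i+1}$. So $Q_i$ is a collider in $\G$.
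\item Otherwise $Q_i$ is discriminated by all of $p$ or its reverse. Then $i=k$ and $Q_{k-1}$ is adjacent to $Q_{k+1}$, or $i=1$ and $Q_2$ is adjacent to $Q_0$. These are the exceptions allowed in (iii).
\end{itemize}

Hence every minimal collider path of $\M$ is a collider path in $\G$. It is minimal there, since collider paths of $\G$ are collider paths of $\M$. In the other direction, a minimal collider path of $\G$ has a subsequence that is a minimal collider path of $\M$. That subsequence is a collider path in $\G$, so it is the whole path. Lemma~\ref{lem:vp}(iii) and Theorem~\ref{thm:eq}(i) now give $\M\in[\G]$.
\end{proof}

\section{Supplement to Section \ref{sec:lower}}

\subsection{Realizing a Network}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Call the nodes of the network \emph{main} nodes. For each base $\{P,P'\}$ add a \emph{detector} $Z$, and for each main node add two \emph{anchors}. This gives at most $3t$ nodes. Let $<$ be the transitive closure of the following relations:
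\begin{itemize}
\item $P<Q$ for each arc $(P,Q)$, and $S<V$ for each anchor $S$ of $V$;
\item $P,P'<Z<Q,Q'$ for each conflict $\{(P,Q),(P',Q')\}$, where $Z$ is the detector of its base.
\end{itemize}
This is a strict partial order, as one sees by giving anchors level $-1$ and detectors half-integer levels. Two main nodes \emph{face} each other if their blocks are joined by a link and both their levels exceed its height.

\medskip\noindent\emph{Step 1: the order.}
Call a walk in the multigraph of blocks \emph{rising} if the heights of its links strictly increase. It has at most three links. Since there are no cycles of length at most six, it is a path, and it is the only path with at most three links between its ends.

If $U<V$ are main nodes, a chain of generating relations gives a rising walk from the block of $U$ to that of $V$. All its heights are at least the level of $U$ and less than the level of $V$. Two facts follow.
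\begin{enumerate}[label=(O\arabic*)]
\item If $U<W<V$ are main nodes and $U,V$ share a block, then $W$ is in that block. This holds because a closed rising walk has no links. Moreover, a detour $P<Z<Q$ of generating relations inside one block can be replaced by the arc $(P,Q)$. So $<$ and $\prec$ agree on each block.
\item If $W$ and $W'$ face each other, then $W'$ is below no node in the block of $W$. Otherwise a rising walk, using only heights above that of their link, would be a second short path between the two blocks. In particular, $W$ and $W'$ are incomparable.
\end{enumerate}

\noindent\emph{Step 2: the graphs.}
For feasible $\rel$, let $\M_\rel$ have the following edges.
\begin{enumerate}[label=(E\arabic*)]
\item Main nodes $U<V$ in one block are joined by $U\to V$ if $U\rel V$, and by $U\bi V$ otherwise.
\item Incomparable main nodes in one block are joined by $\bi$. So are nodes that face each other and are not rivals.
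\item A detector $Z$ with base $\{P,P'\}$ has edges $P\to Z\leftarrow P'$ and is joined to every main node $V>Z$. This edge is $Z\bi V$ if $V$ is in the block of $P$ and $P\not\rel V$, or in the block of $P'$ and $P'\not\rel V$. Otherwise it is $Z\to V$.
\item If $V$ is a main node and $U<V$ is an anchor or a main node of another block, there is an edge $U\to V$.
\end{enumerate}
The skeleton does not depend on $\rel$, and each edge depends on at most one pair. All directed edges go upward in $<$.

\medskip\noindent\emph{Step 3: $\M_\rel$ is ancestral.}
There are no directed cycles. Suppose $U\bi V$ and there is a directed path from $U$ to $V$. Then $U<V$, so the edge is of type (E1) or (E3). In the first case let $P=U$. In the second let $P$ be the parent of the detector $U$ in the block of $V$. Either way $P\not\rel V$, and there is a directed path from $P$ to $V$. By (O1), all its main nodes lie in one block. Consecutive main nodes $W,W'$ on it are joined by $W\to W'$ or by $W\to Z\to W'$, so $W\rel W'$ by (E1) or (E3). Transitivity gives $P\rel V$, a contradiction.

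\medskip\noindent\emph{Step 4: no collider path between non-adjacent nodes $U,V$ lies in $\{W: W\le U\text{ or }W\le V\}$.}
Suppose $p$ is such a path, with first edge $U\sa W_1$. If $U$ is not main, then $U<W_1$ by (E3) and (E4), so $U<V$. As $U$ and $V$ are non-adjacent, $V$ is not main either. By symmetry $V<U$, which is impossible.

So $U$ and $V$ are main. Being non-adjacent, they are incomparable and lie in different blocks $\beta$ and $\gamma$. An edge $U\to W_1$ would give $U<V$, and likewise at the other end. Hence all edges of $p$ are bidirected, and $p$ contains no anchor.

Let $W'$ be the first main node on $p$ outside $\beta$, and let $W$ be the main node before it. They are joined by $W\bi W'$ or by $W\bi Z\bi W'$. By (E2) or (E3), they face each other across a link, of height $h$ say. By (O2), $W'\not\le U$, so $W'\le V$. The link, followed by the rising walk from the block of $W'$ to $\gamma$, is therefore a rising walk from $\beta$ to $\gamma$. Arguing from the other end of $p$ gives a rising walk from $\gamma$ to $\beta$. By uniqueness each is the reverse of the other. Both are rising, so they consist of a single link.

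Thus $W'\in\gamma$. By (O2), $W\not\le V$, so $W\le U$. It follows that $U$ and $V$ have levels above $h$ and face each other. Being non-adjacent, they are rivals and have level $h+1$. This forces $W=U$ and $W'=V$, so $p$ is $U\bi Z\bi V$. Let the base of $Z$ be $\{P,P'\}$ with $P\in\beta$. Because of the levels, $Z<U$ is a generating relation. It comes from a conflict with this base that contains $(P,U)$. The only rival of $U$ in $\gamma$ is $V$, so the other arc of that conflict is $(P',V)$. By (E3), neither arc belongs to $\rel$. This contradicts feasibility.

\medskip\noindent\emph{Step 5: conclusion.}
By Steps 3 and 4 and Lemma~\ref{lem:sep} below, the graphs $\M_\rel$ are Markov equivalent MAGs. The relation $\prec$ is feasible. Let $\G$ be the essential ancestral graph of $\M_\prec$, which the rules of \citet{zhang} compute in polynomial time. This proves (ii).

In $\M_\prec$, all edges between comparable nodes are directed upward. An anchor of a main node $V$ is adjacent exactly to the main nodes $\ge V$. Hence every edge $U\sa V$ forms an unshielded collider with the edge from an anchor of $V$ other than $U$. The collider $P\to Z\leftarrow P'$ at a detector is also unshielded, as $P$ and $P'$ are incomparable, lie in different blocks and do not face each other. So all arrowheads of $\M_\prec$ are invariant, and $\G$ has no $\oo$ edge. For an anchor $S$ of $P$, the triple $S\to P\to Z$ is an unshielded non-collider. So $P\to Z$ is invariant, and similarly $P'\to Z$.

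For (i), suppose a member of $[\G]$ has arrowheads at $P$ and $P'$ on the arcs of a conflict $\{(P,Q),(P',Q')\}$. Then $Z\to Q$ and $Z\to Q'$ would each violate ancestrality. So it contains $Q\sa Z\as Q'$, an unshielded collider that is absent from $\M_\prec$. This is a contradiction.
\end{proof}

\subsection{Encoding a Formula}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
By repeating literals, assume each clause has exactly three positions. For each variable $x_j$, add the \emph{reading clause} $x_j\vee\neg x_j\vee\neg x_j$. Variables still occur $O(1)$ times. Delete the edges of surplus triangles from the RS graph and assign one triangle to each clause. After adding isolated vertices, we may assume $N=2^k$ and index each part by $\{0,1\}^k$.

Every level used by a block will have $N$ nodes, indexed by $\{0,1\}^k$. The \emph{address} of an arc $(P,Q)$ is the pair of indices of $P$ and $Q$. We will designate some pairs of nodes as \emph{terminal}. A path of arcs joining such a pair is a \emph{terminal path}.

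\medskip\noindent\emph{The clause block.}
This block uses all four levels. For the triangle $(a,b,d)$ of a clause, add arcs of heights $0,1,2$ with addresses $(a,b)$, $(b,d)$, $(d,a)$. They represent its three positions. The nodes of index $a$ at levels $0$ and $3$ form a terminal pair. Any path between them traces a triangle of the RS graph. So the terminal paths correspond exactly to the clauses, and they are arc-disjoint.

\medskip\noindent\emph{Wire blocks.}
A wire block uses three consecutive levels and has all arcs between consecutive levels. Bottom and top nodes of equal index form terminal pairs. Each terminal path consists of two \emph{twin} arcs with addresses $(a,b)$ and $(b,a)$. These paths are also arc-disjoint.

\medskip\noindent\emph{Links.}
A \emph{clash} is a pair $(e,f)$ of arcs of the clause block, where $e$ represents a literal $x_j$ and $f$ represents $\neg x_j$. Each arc is in $O(1)$ clashes. So we can greedily split the clashes into $O(1)$ classes, each consisting of disjoint clashes with the same pair of heights $(h,h')$.

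For each class, choose $\ell\in\{8k,8k+1\}$ with $\ell\equiv h-h'\pmod 2$. Choose a sequence $h=h_0,\dots,h_\ell=h'$ in $\{0,1,2\}$ whose consecutive terms differ by one. Add new wire blocks $\beta_1,\dots,\beta_\ell$, where the arcs of $\beta_i$ have heights $h_{i-1}$ and $h_i$. Let $\beta_0$ and $\beta_{\ell+1}$ both denote the clause block. For $0\le i\le\ell$, join $\beta_i$ and $\beta_{i+1}$ by a link of height $h_i$ whose rivals have equal indices. The multigraph of blocks consists of cycles of length at least nine that share only the clause block.

\medskip\noindent\emph{Conflicts.}
For each clash $(e,f)$ in the class, we choose words $u_0,\dots,u_{\ell+1}$ in $\{0,1\}^k\times\{0,1\}^k$. They determine arcs $e_i$ in $\beta_i$ and $f_{i+1}$ in $\beta_{i+1}$, both of height $h_i$. For even $i$, the addresses of these arcs are $u_i$ and $u_{i+1}$. For odd $i$, they are the same words with their halves swapped. Then $f_i$ and $e_i$ are twins for $1\le i\le\ell$.

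Fix $u_0$ and $u_{\ell+1}$ by requiring $e_0=e$ and $f_{\ell+1}=f$. The clashes in the class are disjoint, so $u_0\mapsto u_{\ell+1}$ extends to a permutation of $\{0,1\}^{2k}$. Factor it into $4k-1$ permutations by Lemma~\ref{lem:tools}(i). Apply the $j$th factor between $u_i$ and $u_{i+1}$, where $i=2j-2$ if its bit lies in the first half and $i=2j-1$ otherwise. At all other steps put $u_{i+1}=u_i$.

The addresses of $e_i$ and $f_{i+1}$ now have equal second halves, so these arcs end in rivals. Declare $\{e_i,f_{i+1}\}$ a conflict. Their first halves can differ only in one bit, which is fixed for the link. Hence each link contributes at most $2N$ bases, and the network has size $O(N\log N)$. Since every step is a permutation, different clashes use different pairs of twins.

Let $\G$ be given by Lemma~\ref{lem:net}. Let $\K_0$ contain $A\as C$ for each terminal pair $A\prec C$. If $(P,Q)$ represents the first position of the reading clause of $x_j$, let $\mu_j$ be the arrowhead at $P$ on $\langle P,Q\rangle$.

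\medskip\noindent\emph{Proof of (i).}
Let $\M\in[\G]_{\K_0}$. Call an arc $(P,Q)$ \emph{cut} if $\M$ has an arrowhead at $P$ on it. By ancestrality, every terminal path has a cut arc. By Lemma~\ref{lem:net}(i), no conflict has two. Along the chain of a clash, if $e_0$ is cut then $f_1$ is not, so its twin $e_1$ is, and so on until $f_{\ell+1}$ is not. Thus no clash has two cut arcs.

Every clause has a cut position. If that position holds $\neg x_j$, the first position of the reading clause of $x_j$ is not cut, so $\mu_j$ is false. If it holds $x_j$, the last two positions of that reading clause are not cut. So the first is cut and $\mu_j$ is true. Either way the clause is satisfied.

\medskip\noindent\emph{Proof of (ii).}
Given a satisfying $\alpha$, form a set $X$ of arcs as follows. Take all positions holding true literals. For each clash on $x_j$, take $e_1,\dots,e_\ell$ if $\alpha_j=1$, and $f_1,\dots,f_\ell$ otherwise. From each unused pair of twins take the lower arc. Then $X$ meets every terminal path and contains no conflict. Membership of a given arc in $X$ depends on at most one coordinate of $\alpha$.

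For $U\prec V$, put $U\rel V$ unless some terminal path passes through $U$ and $V$ and has an arc of $X$ between them. This relation contains every arc outside $X$ and no terminal pair.

To prove transitivity, let $U\prec W\prec V$ and suppose a terminal path $\pi$ witnesses $U\not\rel V$. Replace its segment from $U$ to $V$ by a path of arcs through $W$. This gives a terminal path $\pi'$. If $U$ and $V$ are the ends of $\pi$, then $\pi'$ has an arc of $X$ between them because $X$ meets $\pi'$. Otherwise $\pi'$ shares an arc with $\pi$, so $\pi'=\pi$ and the same conclusion holds. Hence $U\not\rel W$ or $W\not\rel V$.

So $\rel$ is feasible. The graph $\M_\alpha=\M_\rel$ lies in $[\G]_{\K_0}$, and it has $\mu_j$ exactly when $\alpha_j=1$.

It remains to check the dependence on $\alpha$. If $(U,V)$ is terminal, or lies on no terminal path, its membership in $\rel$ is constant. Otherwise $U$ and $V$ bound a proper segment of a terminal path. By the replacement argument, this segment is the only path of arcs from $U$ to $V$. It has at most two arcs, so membership depends on at most two coordinates. Lemma~\ref{lem:net}(ii) transfers this to all edges of $\M_\alpha$.
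\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sat}]
Replace the occurrences of each variable by separate copies, tied together by a cycle of implications. This gives an equisatisfiable formula with $O(m)$ clauses and boundedly many occurrences of each variable. By \eqref{eq:rs}, we can construct an RS graph of order $\sqrt m\,2^{O(\sqrt{\log m})}$ with enough triangles. In Theorem~\ref{thm:sim}, $\K_0$ is consistent exactly when the formula is satisfiable.

To test consistency using only consistent inputs, add the marks of $\K_0$ one at a time. The next mark preserves consistency exactly when the current restricted essential ancestral graph does not show its opposite. Finally, $n^{2-\varepsilon}\le m^{1-\varepsilon/2+o(1)}$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $F$ be an $s$-vertex graph from Lemma~\ref{lem:tools}(ii). Introduce a bit $x_e$ for each edge. For each vertex $v$, with incident edges $e,f,g$, introduce bits $z_v,y_v$ and the equations
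\[
z_v=x_e+x_f,\qquad y_v=z_v+x_g\pmod 2 .
\]
These form a 3-CNF formula with $8s$ clauses and $7s/2$ variables, each occurring at most eight times. Every vector $x$ extends to exactly one solution, and all solutions have $\sum_v y_v=0$.

Choose $N=\Theta(n/\log n)$ so that Theorem~\ref{thm:sim} produces at most $n$ nodes. Keeping $N$ random vertices from each part of an RS graph of order $n$, and the edges of the surviving triangles, shows that $\rs(N)\ge(N/n)^3\rs(n)$. Let $s$ be the largest even integer with $12s\le\rs(N)$. Then
\[
s=\Omega\bigl(n^2/(q(n)\log^3n)\bigr).
\]
Apply Theorem~\ref{thm:sim} and pad $\G$ with isolated nodes. Each $x$ gives a graph $\M_x\in[\G]_{\K_0}$. Whether $\M_x$ has a mark $\nu$ depends only on the values of $x$ on a set $\supp(\nu)=\supp(\bar\nu)$ of at most six edges of $F$.

Fix a vertex $v_0$. Let $\K$ consist of $\K_0$ and the marks stating $y_v=0$ for $v\ne v_0$. It is consistent, as $x=0$ shows. By Theorem~\ref{thm:sim}(i), it entails the mark $\mu$ stating $y_{v_0}=0$.

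\medskip\noindent\emph{Legal assignments.}
Put $b_{v_0}=1$ and $b_v=0$ for $v\neq v_0$. Let $t$ be the largest integer below $\eta s/4$. A partial assignment $\rho$ of bits to $|\rho|\le t$ edges is \emph{legal} if
\begin{equation}\label{eq:legal}
\sum_{e\in\partial S}\rho(e)=\sum_{v\in S}b_v\pmod 2
\end{equation}
whenever $|S|\le s/2$ and all of $\partial S$ is assigned. The empty assignment is legal, and restrictions of legal assignments are legal.

We claim that a legal $\rho$ with $|\rho|<t$ extends legally to any further edge $e$. Deleting at most $t$ edges from $F$ leaves a component with more than $s/2$ vertices. Otherwise some union of components would have between $s/4$ and $s/2$ vertices, and hence more than $t$ boundary edges. Call the other components \emph{small}. Equation \eqref{eq:legal} is additive over disjoint sets. So legality means that it holds for each small component left by deleting the assigned edges.

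If deleting $e$ as well splits no component, give $e$ any value. Otherwise one of the two parts is small, and we choose the value that satisfies its equation. If the other part is small too, their union was a small component, because a large component must remain. So the equation of the other part also holds. This proves the claim.

\medskip\noindent\emph{Forced marks.}
Let $\rho$ be legal with $|\rho|\le t-6(w+1)$. Let $\mathcal F(\rho)$ be the set of marks $\nu$ that are made true by every legal extension of $\rho$ to $\supp(\nu)$. It has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It contains no two opposite marks, since legal extensions exist.
\item It contains $\K\cup\{\bar\mu\}$. The marks of $\K_0$ hold in every $\M_x$, and the others follow from \eqref{eq:legal} with $S=\{v\}$.
\item It can only grow when $\rho$ is extended legally, since restrictions of legal assignments are legal.
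\item It equals its $w$-closure. Suppose $\nu$ is entailed by at most $w$ of its marks, and take any legal extension of $\rho$ to $\supp(\nu)$. By the claim, this extends legally to the supports of all the premises. Complete it arbitrarily to a vector $x$. Then $\M_x$ lies in $[\G]$ and has all the premises, so it has $\nu$. Thus the chosen extension makes $\nu$ true.
\end{enumerate}

\noindent\emph{Counting cases.}
Consider a tree that $w$-derives $\mu$ from $\K$. Starting at the root with the empty assignment, we descend while keeping the marks of the current branch inside $\mathcal F(\rho)$. By (a), (b) and (d), the closure of these marks together with $\K$ omits $\mu$. So we are not at a leaf, and the tree splits on some $\nu,\bar\nu$.

If one of these marks is in $\mathcal F(\rho)$, move to its child and keep $\rho$. Otherwise each is made true by a legal extension of $\rho$ to at most six more edges. By (c), we can then continue in both children. Along every descent, this second alternative can occur $\lfloor t/6\rfloor-w-1$ times without exceeding the bound on $|\rho|$. Since the tree is finite and we reach no leaf in the meantime, it does occur that often. So the tree has at least $2^{\lfloor t/6\rfloor-w-1}$ leaves. For $w\le t/12$ this is $2^{\Omega(s)}$, which proves the bound for a small enough constant $c$.
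\end{proof}

\subsection{Supporting Results}

\begin{lemma}\label{lem:sep}
Let two ancestral graphs have the same skeleton, and suppose all their directed edges go upward in a common partial order. For non-adjacent $U,V$, let $D_{UV}=\{W:W\le U\text{ or }W\le V\}$. Suppose that, for every such pair, neither graph has a collider path from $U$ to $V$ inside $D_{UV}$. Then the graphs are Markov equivalent MAGs.
\end{lemma}

\begin{proof}
The set $D_{UV}$ is closed under taking ancestors in both graphs. Consider a path from $U$ to $V$ that is open given $S=D_{UV}\setminus\{U,V\}$. Each of its nodes is an ancestor of $U$, $V$ or $S$, so the path lies in $D_{UV}$. Its interior nodes are then in $S$ and must be colliders, contrary to assumption. So $S$ m-separates $U$ and $V$ in both graphs, and both are MAGs.

Let $\langle U,Q_1,\dots,Q_k,V\rangle$ be an unshielded triple, or a path that discriminates $Q_k$ in both graphs. We have $Q_1,\dots,Q_{k-1}\in S$, since the first $Q_i\notin S$ would make $\langle U,Q_1,\dots,Q_i,V\rangle$ open. So the full path is blocked at $Q_k$. In both graphs, $Q_k$ is therefore a collider exactly when $Q_k\notin S$. Apply Theorem~\ref{thm:eq}(ii).
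\end{proof}

\section{Supplement to Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:branch}]
The graph $H$ has at most $E=3n^2$ edges. Maintain the set $Y$ of edges not yet processed and an auxiliary graph $\Gamma$ with vertex set $Y$. Initially $Y$ contains all edges and $\Gamma$ has no adjacencies. Repeat the first applicable step below, breaking ties in a fixed order. Remove each edge asked about or declared absent from $Y$ and $\Gamma$.
\begin{enumerate}[label=(\arabic*)]
\item If some $e\in Y$ has at least $L$ neighbors in $\Gamma$, ask about $e$. If it is present, declare these neighbors absent.
\item If some $e\in Y$ lies in at least $L^2$ triangles $\{e,f,g\}\subseteq Y$, ask about $e$. If it is present, add all these pairs $\{f,g\}$ to $\Gamma$.
\end{enumerate}
An edge declared absent in (1) forms a triangle with two edges answered present. So all edges outside $Y$ are decided.

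Step (1) receives at most $E/L$ answers ``present'', since each removes at least $L$ edges. Two edges lie in at most one triangle, so the pairs added in (2) are new and form a matching. They are added only when all degrees in $\Gamma$ are below $L$, so no degree ever exceeds $L$. Each pair is removed together with one of its ends or survives to the end. Hence at most $EL$ pairs are ever added, and step (2) also receives at most $E/L$ answers ``present''. A branch is determined by the positions of these answers among at most $E$ questions. The number of branches so far is thus at most
\[
\sum_{i\le 2E/L}\binom Ei=2^{O(n^2\log L/L)}.
\]

When neither step applies, choose a maximal family of edge-disjoint triangles inside $Y$, say $t$ of them, and ask about all their edges. By maximality, every triangle of $H$ then has a decided edge.

It remains to bound $t$. Each edge of $Y$ lies in fewer than $L^2$ triangles inside $Y$. So the union of the family contains at most $tL^2$ triangles outside the family. Each of these uses edges of three different members. Keep each member independently with probability $1/(2L)$, and discard one member for each extra triangle that survives. The union of the remaining members is an RS graph, and their expected number is at least $t/(2L)-t/(8L)=3t/(8L)$. Hence $3t\le8L\rs(n)$, and the last questions multiply the number of branches by at most $2^{8L\rs(n)}$.
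\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Use one Boolean variable for each end of each edge of $\G$. By Theorem~\ref{thm:local}, $[\G]$ is the solution set of a formula $\Phi$ with three kinds of clauses. Unit clauses state the invariant marks. Binary clauses exclude forbidden pairs and edges with two tails. Ternary clauses exclude the triangles $U\to V\to W\sa U$. Every step of unit propagation in $\Phi$ is an entailment with at most two premises.

Let $H$ have vertices $(U,i)$, where $U$ is a node and $i\in\{1,2,3\}$. For each ordered pair $U,V$ of adjacent nodes, add three edges. The edges $(U,1)(V,2)$ and $(U,2)(V,3)$ stand for the tail at $U$ on $\langle U,V\rangle$. The edge $(U,1)(V,3)$ stands for the arrowhead there. The triangles of $H$ are exactly the combinations excluded by ternary clauses.

Suppose $\K$ entails $\mu$. First split on $\mu,\bar\mu$. Below $\bar\mu$, use the tree of Lemma~\ref{lem:branch}, reading each question as a split on the corresponding mark. Declaring an edge absent is an entailment with two premises. So in every case $S$, the closure $\cl_2(\K\cup S)$ fixes a variable of each ternary clause.

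If this closure contains opposite marks, it contains $\mu$. Otherwise substitute its marks into $\Phi$. Since it is closed under unit propagation, only clauses with two literals remain. They are unsatisfiable, because $\K\cup\{\bar\mu\}$ is inconsistent. By Lemma~\ref{lem:tools}(iii), one further split makes both closures contradictory, so that both contain $\mu$.

We conclude that $\log T_w(n)\le\log T_2(n)=O(n^2\log L/L+Ln^2/q(n))$. Take $L=\lceil\sqrt{q(n)\log q(n)}\rceil$, which is at least two for large $n$ by \eqref{eq:rs}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
Construct $\Phi$ by examining all paths and their subsequences. This takes time $2^{O(n\log n)}$, which is within the claimed bound by \eqref{eq:rs}. Every solution of $\Phi$ agrees with the decisions along one branch of the tree in Lemma~\ref{lem:branch}. So $\K$ is consistent exactly when one of the resulting 2-SAT instances, with $\K$ added, is satisfiable. To avoid computing $q(n)$, run the procedure for $L=2,\dots,n$ in parallel and stop when one run ends. Finally, test $\K\cup\{\bar\mu\}$ for each of the $O(n^2)$ marks $\mu$.
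\end{proof}

\end{document}
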